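# The Optimal Speedup in Non-Convex Personalized Collaborative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A user minimizes a smooth non-convex function with the help of stochastic gradients from $N$ collaborators whose objectives differ from its own. Chayti et al. (2021) proved that bias correction gives a linear speedup after $T$ rounds if the Hessian dissimilarity satisfies $\delta^2=o(T^{-1/2})$. We determine the minimax error of this problem up to universal constants, for every horizon and every collection of individual dissimilarities, gradient biases and noise levels. The upper bound comes from a *multiscale bias correction* method, and the lower bound holds for all randomized algorithms. For equal noise levels, nonzero biases and sorted dissimilarities $\delta_k\le L$, the reciprocal of the best possible speedup is of order
$$\frac1{N+1}+\Big(\sum_{k=1}^N(\delta_k/L)^{2/3}k^{-5/3}\Big)^{3/2}.$$
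This gives a necessary and sufficient condition for linear speedup that does not involve $T$. For evenly spread dissimilarities the optimal speedup is $\Theta(N/\log^{3/2}N)$, while methods that pool the collaborators into one average are limited to $O(\sqrt N)$.

## 1 Introduction

In personalized collaborative learning, one user borrows gradients from others in order to train its own model. The borrowed gradients reduce noise, but they are biased because they belong to different objectives. We ask how many rounds of training they can save.

Chayti et al. (2021) posed this as a stochastic optimization problem. Their bias correction method (BC) averages the collaborators' gradients and subtracts a moving-average estimate of the bias. Their main result (Theorem 5.2 and Corollary 5.3) gives a linear speedup when $\delta^2=o(T^{-1/2})$, so the collaborators must be more similar the longer training lasts. Chayti and Karimireddy (2024) later obtained a better dependence on a common dissimilarity $\delta$.

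Collaborators need not be equally similar, however. A single average must then choose between a few close collaborators, which leave much noise, and many distant ones, whose bias changes quickly. We avoid this choice with a hierarchy. The user corrects a small group of close collaborators, that group corrects a larger and more distant one, and so on. Each correction runs at its own time scale. We prove that this scheme is optimal.

**Contributions.**

- We introduce multiscale bias correction and bound its error for arbitrary individual dissimilarities, biases and variances (Theorem 4.1). A rate under the PL condition follows (Corollary 4.2).
- We prove a matching lower bound for all randomized algorithms, with no logarithmic gap and no restriction on the parameters (Theorem 5.1).
- We characterize linear speedup (Corollary 5.2), and show that methods using a single average can be worse by a polynomial factor in $N$ (Corollary 5.3).

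## 2 Related Work

**Collaboration under Hessian similarity.** The closest works are Chayti et al. (2021), whose model we use, and Chayti and Karimireddy (2024). The AuxMOM method of the latter reaches gradient norm $\epsilon$ with a number of target gradients whose leading term is $\delta F\sigma^2/\epsilon^4$, given enough helper gradients. Here $F$ is the initial gap and $\sigma^2$ is the variance of the observed bias. The replacement of $L$ by a common $\delta$ is therefore due to them. Our results cover unequal $\delta_k$, and we know of no earlier matching lower bound in this model, even for one collaborator. Tyurin et al. (2026) treat an auxiliary function with exact gradients when the target has a Lipschitz Hessian.

**Personalization under other assumptions.** Even et al. (2022) give matching bounds for convex problems with bounded gradient bias, where it is optimal to average the users whose bias is below the target accuracy. We use this thresholding idea to form our first group. Philippenko et al. (2025) choose collaborators adaptively. Zhang and Azizan (2025) and Labbi et al. (2026) adapt to unknown heterogeneity in linear stochastic approximation.

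**Control variates.** Telescoping over approximations of different quality underlies multilevel Monte Carlo (Giles, 2008) and nested variance reduction (Zhou et al., 2018). Our filter is double exponential smoothing (Brown, 1963), a variant of which was used in optimizers by Chen et al. (2023). Charging tracking error to the descent inequality is standard in the analysis of momentum (e.g., Cutkosky and Orabona, 2019). We add an orthogonality argument, in the style of Littlewood–Paley theory, for the errors at different time scales.

**Lower bounds.** We use chains of hidden directions and the soft projection from Carmon et al. (2020), and random masking of gradient information from Arjevani et al. (2023). The new element is a function in which hidden directions at many scales jointly control the progress of one chain.

## 3 Setup and Assumptions

### 3.1 Personalized Collaborative Stochastic Optimization

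Users $k=0,\dots,N$ have twice continuously differentiable objectives $f_k:\mathbb R^d\to\mathbb R$. In each of $T\ge1$ rounds, an algorithm chooses one query point per user, based on earlier rounds and on its own randomness. Each user returns a stochastic gradient $g_k(x;\xi)$ at its query point. The samples $\xi$ are independent across users and rounds. The algorithm then outputs $\hat x$, and its error is $\mathbb E\|\nabla f_0(\hat x)\|^2$.

Our method queries all users at the same point, as BC does. The lower bound allows different points.

### 3.2 Assumptions

**Notation.** We write $f_0^\star=\inf f_0$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

*A1 (Smoothness and initial gap).* $\nabla f_0$ is $L$-Lipschitz and $f_0(x_0)-f_0^\star\le F$, where $L,F>0$.

*A2 ($\mu$-PL, used only in Corollary 4.2).* $\|\nabla f_0(x)\|^2\ge2\mu(f_0(x)-f_0^\star)$ for all $x$, where $0<\mu\le L$.

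For every user $k$ and every $x$:

*A3 (Hessian dissimilarity).* $\|\nabla^2f_k(x)-\nabla^2f_0(x)\|\le\delta_k$.

*A4 (Gradient bias).* $\|\nabla f_k(x)-\nabla f_0(x)\|\le\zeta_k$.

*A5 (Variance).* $g_k(x;\xi)$ has mean $\nabla f_k(x)$ and $\mathbb E\|g_k(x;\xi)-\nabla f_k(x)\|^2\le\sigma_k^2$, where $0<\sigma_k<\infty$.

Here $\delta_0=\zeta_0=0$, and $\delta_k,\zeta_k\in[0,\infty]$ for $k\ge1$. Taking $\zeta_k=\infty$ removes A4, so the upper bound also covers the growing biases allowed by Chayti et al. (2021). They write smoothness as a quadratic upper bound; A1 is the usual two-sided condition, as in Chayti and Karimireddy (2024).

**Minimax error.** Let $\mathcal E_T$ be the supremum over $d$ of the smallest worst-case error achievable in $T$ rounds under A1 and A3–A5. The parameters are known to the algorithm.

**The similarity profile.** We call $\sigma_k^{-2}$ the *precision* of user $k$. For a bias tolerance $\epsilon\ge0$, define
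$$V_\epsilon=\sum_{k:\,\zeta_k\le\epsilon}\sigma_k^{-2},\qquad W_\epsilon(s)=\sum_{k:\,\zeta_k\le\epsilon\ \text{or}\ \delta_k\le s}\sigma_k^{-2},$$
$$\Psi_\epsilon=\left(\frac23\int_0^L\frac{ds}{s^{1/3}\,W_\epsilon(s)^{2/3}}\right)^{3/2}.$$
A user training alone has $\Psi_\epsilon=L\sigma_0^2$. In general, $\Psi_\epsilon$ takes the place of this product in the rate of SGD.

## 4 Multiscale Bias Correction

**Groups.** Fix $\epsilon\ge0$ and let $S_0=\{k:\zeta_k\le\epsilon\}$, which contains user $0$. Write $w_j$ for the total precision of a group $S_j$. List the users outside $S_0$ with $\delta_k<L$ in increasing order of $\delta_k$. For $j=1,2,\dots$, let $S_j$ be the shortest initial segment of the remaining list with $w_j\ge8w_{j-1}$. Let $J\ge1$ be the first index for which no such segment exists. Users outside $S_0,\dots,S_{J-1}$ are not used. Put
$$s_0=0,\qquad s_j=\max_{k\in S_j}\delta_k\ \ (1\le j<J),\qquad s_J=L,\qquad Z=\sum_{j=1}^J\Big(\frac{s_j}{w_{j-1}}\Big)^{2/3}.$$
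The group gradients are $\bar g_j=w_j^{-1}\sum_{k\in S_j}\sigma_k^{-2}g_k$ for $j<J$, and $\bar g_J=0$.

**Parameters.** With $n=\lfloor T/2\rfloor$, set
$$\eta=\min\Big\{\frac1{2L},\frac1{22}\sqrt{\frac{F}{nZ^{3/2}}}\Big\},\quad \theta=\frac1{9\eta\sqrt Z},\quad \tau_j=\frac{\theta}{(s_j^2w_{j-1})^{1/3}},\quad\beta_j=\frac1{1+\tau_j}.$$
If $s_j=0$, this means $\beta_j=0$.

> **Algorithm 1: Multiscale bias correction (MBC)**
>
> 1. Spend $n$ rounds at $x_0$. Let $\bar g_{j,-1}$ be the mean of the $n$ values of $\bar g_j$. Set $c_j=c_j'=\bar g_{j-1,-1}-\bar g_{j,-1}$ for $j=1,\dots,J$.
> 2. For $t=0,\dots,n-1$, obtain the group gradients $\bar g_{j,t}$ at $x_t$. For each $j$ update, in this order,
> $$c_j\leftarrow(1-\beta_j)c_j+\beta_j(\bar g_{j-1,t}-\bar g_{j,t}),\qquad c_j'\leftarrow(1-\beta_j)c_j'+\beta_jc_j.$$
> Then set $g_t=\sum_{j=1}^J(2c_j-c_j')$ and $x_{t+1}=x_t-\eta g_t$.
> 3. Return $\hat x$ chosen uniformly from $x_0,\dots,x_{n-1}$.

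The method keeps $2J$ moving averages. With equal variances, $J\le1+\log_8(N+1)$.

**Theorem 4.1 (Convergence of MBC).** *Under A1 and A3–A5, for every $T\ge2$ and $\epsilon\ge0$, Algorithm 1 satisfies*
$$\mathbb E\|\nabla f_0(\hat x)\|^2\le\frac{4LF}{n}+400\sqrt{\frac{F\Psi_\epsilon}{n}}+\frac{33}{nV_\epsilon}+27\epsilon^2 .$$
*The same bound holds for a random starting point, independent of the samples, with $\mathbb Ef_0(x_0)-f_0^\star\le F$.*

**Discussion:**

- **Meaning of the terms.** The first term is the rate of gradient descent. The second is the cost of tracking the gradient as the iterate moves. The third is the cost of estimating it at one point, where only users with small bias can help. The last is the bias left uncorrected.
- **Large biases do no harm.** With $\epsilon=0$ the last term vanishes and the third is at most $33\sigma_0^2/n$, however large the $\zeta_k$ are.
- **Why average twice.** A single moving average lags behind a steady drift, and the lags of different levels can point the same way. The combination $2c_j-c_j'$ cancels steady drift. Its remaining error is concentrated at frequencies near $1/\tau_j$, so the errors of different levels add in squares (Lemma A.2). This produces the exponent $2/3$.

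**Corollary 4.2 ($\mu$-PL case).** *Suppose A2 also holds. Let $0<\Delta<F$ and $\epsilon^2=\mu\Delta/54$. Restarted MBC achieves $\mathbb Ef_0(\hat x)-f_0^\star\le\Delta$ with*
$$T=O\Big(\frac L\mu\log\frac{2F}\Delta+\frac{\Psi_\epsilon}{\mu^2\Delta}+\frac1{\mu V_\epsilon\Delta}\Big).$$

## 5 The Optimal Speedup

Our main result is that Theorem 4.1, with the best $\epsilon$, cannot be improved beyond the trivial option of returning $x_0$.

**Theorem 5.1 (Minimax error).** *For all $N,T,L,F$ and all $(\delta_k,\zeta_k,\sigma_k)_k$,*
$$\mathcal E_T\asymp\min\left\{LF,\ \inf_{\epsilon\ge0}\Big[\frac{LF}T+\sqrt{\frac{F\Psi_\epsilon}T}+\frac1{TV_\epsilon}+\epsilon^2\Big]\right\}.$$

**Speedup over training alone.** Suppose $\zeta_k>0$ for all $k\ge1$. For all sufficiently large $T$, the theorem gives $\mathcal E_T\asymp\sqrt{F\Psi_0/T}$, compared with $\sqrt{LF\sigma_0^2/T}$ for a user alone. The best factor by which collaboration reduces the number of rounds is thus, up to constants,
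$$\mathrm{Sp}=L\sigma_0^2/\Psi_0 .$$

**Corollary 5.2 (Characterization of linear speedup).** *Let $\sigma_k=\sigma$ for all $k$, $\zeta_k>0$ for $k\ge1$, and $\delta_1\le\dots\le\delta_N\le L$. Then*
$$\frac1{\mathrm{Sp}}\asymp\frac1{N+1}+\Big(\sum_{k=1}^N(\delta_k/L)^{2/3}k^{-5/3}\Big)^{3/2}.$$
*Hence linear speedup is possible if and only if $\sum_k\delta_k^{2/3}k^{-5/3}=O\big((L/N)^{2/3}\big)$.*

The table gives examples for $N\ge2$. Its constants may depend on $p$.

| Dissimilarities | Order of the optimal speedup |
|---|---|
| $\delta_k=\delta\le L$ | $\min\{N,L/\delta\}$ |
| $\delta_k=L(k/N)^p$, $0<p<1$ | $N^p$ |
| $\delta_k=Lk/N$ | $N/\log^{3/2}N$ |
| $\delta_k=L(k/N)^p$, $p>1$ | $N$ |

The first row replaces the condition $\delta^2=o(T^{-1/2})$ by $\delta=O(L/N)$ and shows that the latter is necessary. Its dependence on $\delta$ agrees with the leading term of AuxMOM. In the last row the speedup is linear although the average dissimilarity is of order $L$.

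Call an algorithm *single-pool* if it observes only $g_0$ and one average $\sum_{k\ge1}\pi_kg_k$, taken at a common point with fixed probability weights $\pi$. Weighted gradient averaging and BC are single-pool. So is AuxMOM when its helper is an average of the collaborators.

**Corollary 5.3 (One average is not enough).** *Let all $\sigma_k=\sigma$, and let $\delta_k=Lk/N$ and $\zeta_k=\infty$ for $k\ge1$. Every single-pool algorithm has worst-case error at least*
$$c\min\Big\{LF,\ \sqrt{LF\sigma^2/(\sqrt N\,T)}\Big\}.$$

Such algorithms have speedup $O(\sqrt N)$ however they are tuned, while MBC achieves order $N/\log^{3/2}N$.

## 6 Limitations and Extensions

**Known parameters.** MBC needs the bounds in A1 and A3–A5. We do not address how to learn them.

**Function class.** The lower bound uses high dimension and noise that is constrained only through its variance. Better rates may be possible for convex objectives or smooth sample losses. We do not claim that Corollary 4.2 is optimal.

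**Practice.** The constants are not optimized, and we report no experiments. Every round involves communication.

## 7 Conclusion

We determined the minimax error of non-convex personalized collaborative learning under individual bounds on dissimilarity, bias and noise. Its leading term depends on the collaborators through one integral of their similarity profile. Correcting the bias at several time scales attains this rate, and a single average in general does not.

## Appendix A: Missing Proofs

### A.1 Groups and filters

For $1\le j\le J$ let $A_j=S_0\cup\{k:\delta_k<s_j\}$. These sets increase with $j$.

**Lemma A.1.** *The total precision of $A_j$ is at most $10w_{j-1}$, and $\Psi_\epsilon^{2/3}\le Z\le7\Psi_\epsilon^{2/3}$.*

*Proof.* The groups $S_0,\dots,S_{j-1}$ have total precision at most $\frac87w_{j-1}$. If $j<J$, the other members of $A_j$ lie in $S_j$ with its last user removed. If $j=J$, they lie in the unused part of the list. In both cases their precision is below $8w_{j-1}$. This proves the first claim.

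It follows that $w_{j-1}\le W_\epsilon(s)\le10w_{j-1}$ for $s\in[s_{j-1},s_j)$. Now write
$$Z=\frac23\int_0^Ls^{-1/3}\sum_{i:\,s_i>s}w_{i-1}^{-2/3}\,ds.$$
On $[s_{j-1},s_j)$ the inner sum lies between $w_{j-1}^{-2/3}$ and $\frac43w_{j-1}^{-2/3}$. It therefore lies between $W_\epsilon(s)^{-2/3}$ and $7W_\epsilon(s)^{-2/3}$. ∎

For a sequence $(v_t)_{t\ge-1}$ define
$$(\mathsf M_jv)_{-1}=v_{-1},\qquad(\mathsf M_jv)_t=(1-\beta_j)(\mathsf M_jv)_{t-1}+\beta_jv_t .$$
Let $\mathsf D_j=2\mathsf M_j-\mathsf M_j^2$ and $\mathsf D_0=0$. Algorithm 1 computes $g=\sum_{j=1}^J\mathsf D_j(\bar g_{j-1}-\bar g_j)$.

**Lemma A.2.**

(a) *Write $(\mathsf D_jv)_t=\sum_{r=-1}^tq_rv_r$. Then $\sum_r|q_r|\le3$, $q_{-1}\in[-1,2]$ and $\sum_{r\ge0}q_r^2\le9\beta_j$.*

(b) *For any vector sequences $v_j$, with $j$ ranging over the indices with $s_j>0$,*
$$\sum_{t=0}^{n-1}\Big\|\sum_j\big((I-\mathsf D_j)v_j\big)_t\Big\|^2\le3\sum_j\tau_j^2\sum_{t=0}^{n-1}\|v_{j,t}-v_{j,t-1}\|^2 .$$

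*Proof.* (a) Both $\mathsf M_j$ and $\mathsf M_j^2$ form convex combinations, which gives the first two claims. The coefficients with $r\ge0$ come from the kernel $2h-h*h$, where $h_t=\beta_j(1-\beta_j)^t$. Since $\|h\|_1\le1$ and $\|h\|_2^2\le\beta_j$, Young's inequality gives the third claim.

(b) Extend each sequence constantly after time $n-1$. For one sequence $v$, the residual $r=(I-\mathsf M_j)v$ satisfies
$$r_{-1}=0,\qquad r_t=(1-\beta_j)(r_{t-1}+v_t-v_{t-1}).$$
Thus $(I-\mathsf D_j)v=(I-\mathsf M_j)^2v$ is the convolution of the increments of $v$ with a summable kernel whose Fourier transform is
$$\chi_j(\omega)=\frac{(1-\beta_j)^2(1-e^{-i\omega})}{(1-(1-\beta_j)e^{-i\omega})^2}.$$
Put $\lambda=|1-e^{-i\omega}|$. Since $\tau_j=(1-\beta_j)/\beta_j$,
$$|\chi_j(\omega)|=\frac{(1-\beta_j)^2\lambda}{\beta_j^2+(1-\beta_j)\lambda^2}\le\frac{\tau_j^2\lambda}{1+\tau_j^2\lambda^2}\le\tau_j\min\Big\{\tau_j\lambda,\frac1{\tau_j\lambda}\Big\}.$$
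We have $\tau_{j+1}\le\tau_j/2$, because $s_{j+1}\ge s_j$ and $w_j\ge8w_{j-1}$. Summing two geometric series gives $\sum_j|\chi_j(\omega)|^2/\tau_j^2\le8/3$. Apply Cauchy–Schwarz over $j$ at each frequency, and then Parseval's identity. ∎

Part (b) is deterministic, so it applies to sequences that depend on the past noise.

### A.2 Proof of Theorem 4.1

**Decomposing the error.** Put $x_{-1}=x_0$. For $t\ge-1$ write
$$\bar g_{j,t}=\nabla f_0(x_t)+b_j(x_t)+\nu_{j,t}.$$
For $j<J$, $b_j$ is the precision-weighted mean of $\nabla f_k-\nabla f_0$ over $S_j$, and $\nu_{j,t}$ is the noise. For $j=J$, we have $b_J=-\nabla f_0$ and $\nu_J=0$. Then $\|b_0\|\le\epsilon$, and $b_j$ is $s_j$-Lipschitz for $j\ge1$.

Let $h_1=-b_1$, and $h_j=b_{j-1}-b_j$ for $j\ge2$. Each $h_j$ is $2s_j$-Lipschitz, and $\sum_jh_j=\nabla f_0$. Viewing these functions as sequences along the iterates, the error $e_t=g_t-\nabla f_0(x_t)$ is
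$$e=\underbrace{-\sum_{j=1}^J(I-\mathsf D_j)h_j}_{e^{\rm lag}}+\underbrace{\mathsf D_1b_0}_{e^{\rm bias}}+\underbrace{\sum_{j=0}^{J-1}(\mathsf D_{j+1}-\mathsf D_j)\nu_j}_{e^{\rm noise}} .$$
Lemma A.2(a) gives $\|e_t^{\rm bias}\|\le3\epsilon$.

**Bounding the lag.** If $s_j=0$, then $h_j$ is constant and contributes nothing. For the other indices, $\sum_js_j^2\tau_j^2=\theta^2Z=1/(81\eta^2)$. By Lemma A.2(b),
$$\sum_{t=0}^{n-1}\|e_t^{\rm lag}\|^2\le\frac{12}{81\eta^2}\sum_{t=0}^{n-1}\|x_t-x_{t-1}\|^2\le\frac16\sum_{t=0}^{n-1}\|g_t\|^2. \tag{1}$$

**Bounding the noise.** The vectors $\nu_{j,t}$ are pairwise orthogonal in $L^2$, because the groups are disjoint and each round's noise is conditionally centered and independent across users. Also $\mathbb E\|\nu_{j,t}\|^2\le1/w_j$ for $t\ge0$, and $\mathbb E\|\nu_{j,-1}\|^2\le1/(nw_j)$. The $\beta_j$ are nondecreasing and satisfy $\beta_j\le1/\tau_j$. Lemma A.2(a) therefore gives
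$$\mathbb E\|e^{\rm noise}_t\|^2\le\sum_{j=0}^{J-1}\Big(\frac{36\beta_{j+1}}{w_j}+\frac9{nw_j}\Big)\le\frac{36Z}\theta+\frac{11}{nw_0}=324\eta Z^{3/2}+\frac{11}{nV_\epsilon}. \tag{2}$$

**Descent.** Smoothness and $\eta\le1/(2L)$ imply
$$f_0(x_{t+1})\le f_0(x_t)-\frac\eta2\|\nabla f_0(x_t)\|^2-\frac\eta4\|g_t\|^2+\frac\eta2\|e_t\|^2 .$$
Sum over $t$ and use $\|e_t\|^2\le3(\|e^{\rm lag}_t\|^2+\|e^{\rm bias}_t\|^2+\|e^{\rm noise}_t\|^2)$. By (1), the lag is absorbed by the terms in $\|g_t\|^2$. Taking expectations and using (2),
$$\frac1n\sum_{t=0}^{n-1}\mathbb E\|\nabla f_0(x_t)\|^2\le\frac{2F}{\eta n}+972\,\eta Z^{3/2}+\frac{33}{nV_\epsilon}+27\epsilon^2 .$$
By the choice of $\eta$, the first two terms total at most $4LF/n+90\sqrt{FZ^{3/2}/n}$. Lemma A.1 and $90\cdot7^{3/4}<400$ finish the proof. ∎

### A.3 Proof of Theorem 5.1

The upper bound follows from Theorem 4.1 and from $\|\nabla f_0(x_0)\|^2\le2LF$, which also covers $T=1$. For the lower bound we prove the following.

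**Proposition A.3.** *If $0<\epsilon^2\le LF$ and*
$$T\le10^{-5}\max\Big\{\frac{LF}{\epsilon^2},\ \frac{F\Psi_\epsilon}{\epsilon^4},\ \frac1{V_\epsilon\epsilon^2}\Big\},$$
*then $\mathcal E_T\ge c\epsilon^2$.*

To deduce the theorem, let $\Phi$ be its right-hand side and take $\epsilon^2=10^{-6}\Phi$. One of $LF/T$, $\sqrt{F\Psi_\epsilon/T}$ and $1/(TV_\epsilon)$ is then at least $\Phi/6\ge10^5\epsilon^2$. The proposition applies and gives $\mathcal E_T\ge c\Phi$.

**Normalization.** Take $x_0=0$. Writing $f(x)=(\epsilon^2/L)\tilde f(Lx/\epsilon)$ replaces $(L,F,\delta_k,\zeta_k,\sigma_k,\epsilon)$ by $(1,LF/\epsilon^2,\delta_k/L,\zeta_k/\epsilon,\sigma_k/\epsilon,1)$. It preserves the three quantities in the proposition. So assume $L=\epsilon=1$ and $F\ge1$, and write $V=V_1$ and $\Psi=\Psi_1$.

**The case $T\le10^{-5}/V$.** We use Le Cam's two-point method in dimension one. Users in $S_0$ have objective $x^2/2\pm x$, with a common unknown sign. All other users have objective $x^2/2$, which is allowed because their $\zeta_k$ exceed $1$. The noise is Gaussian with variance $\sigma_k^2$.

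The two laws of the transcript have Kullback–Leibler divergence at most $2TV$. By Pinsker's inequality their total variation distance is at most $1/2$. Hence, for one of the two signs, $\pm\hat x\ge0$ with probability at least $1/4$. On that event $|f_0'(\hat x)|\ge1$.

From now on, $T\le10^{-5}F\max\{1,\Psi\}$ and $M=\lfloor F\rfloor\ge F/2$.

**Choosing the scales.** Use the groups of Section 4, and let
$$r_j=s_j/w_{j-1},\qquad\mathcal J=\{1\le j\le J:\ s_j>2s_{j-1}\},\qquad Z'=\sum_{j\in\mathcal J}r_j^{2/3}.$$
If $j\notin\mathcal J$, then either $j=1$ and $r_j=0$, or $r_j\le r_{j-1}/4$. Hence $Z-Z'\le4^{-2/3}Z\le Z/2$, and Lemma A.1 gives $Z'^{3/2}\ge\Psi/3$. Along $\mathcal J$ the $s_j$ at least double, so
$$\sum_{j\in\mathcal J:\ s_j\le s}s_j\le2s. \tag{3}$$
For $j\in\mathcal J$ define an amplitude $a_j=r_j^{1/3}/\sqrt{Z'}$ and a length $\ell_j=1+a_j/s_j$. Sums over $j$ below run over $\mathcal J$. We have $\sum_ja_j^2=1$ and $a_j/\ell_j\le s_j$. By (3),
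$$\sum_ja_j^4\ell_jw_{j-1}=Z'^{-3/2}\sum_j(a_js_j+a_j^2)\le\frac9\Psi . \tag{4}$$

**The core function.** Fix $C^\infty$ functions with the following properties.

- $\phi\ge0$ vanishes outside $(-1,1)$, and $\sum_{i\in\mathbb Z}\phi(u-i)=1$.
- $\psi$ is odd, $0\le\psi'\le1$, $\psi(y)=y$ on $[-1,1]$, and $\psi'=0$ outside $[-2,2]$. In particular $|\psi|\le2$.
- $\Gamma$ is nondecreasing, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[1,\infty)$.

The variables are a *clock* $u$, *cells* $z_1,\dots,z_M$, and *keys* $y_{jm}$ for $j\in\mathcal J$ and $0\le m\le M$. Put $\phi_{jm}(u)=\phi(u/\ell_j-m)$, and define
$$K_j^s=\frac{a_j^2}{s}\sum_m\phi_{jm}(u)\,\psi(sy_{jm}/a_j)\qquad(0<s\le1),$$
$$P=\sum_{j,m}a_j^2\phi_{jm}(u)\,\Gamma(|y_{jm}|/a_j),\qquad Q(u,z)=\sum_{i\le0}\phi(u-i)+\sum_{i=1}^M\phi(u-i)\Gamma(z_i),$$
$$G=\Gamma(2P)\,Q\sum_{i=1}^M\phi(u-i)\big(2+\psi(z_i)\big).$$
For a small universal constant $\kappa\in(0,1)$, let
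$$H^\circ=\int_0^u\big(1-2Q(t,z)\big)\,dt+\sum_{i=1}^M\int_0^{-z_i}\Gamma(t)\,dt-\kappa^2G,\qquad H=H^\circ+\kappa\sum_jK_j^1 .$$

Informally, the clock can rest only between cells that are on and cells that are off. There, $G$ pushes the next cell on if enough of the current keys are set. Otherwise the unset keys themselves produce a large gradient. Level $j$ needs a new key each time the clock advances by $\ell_j$.

**Lemma A.4.** *We have $\|\nabla K_j^1\|\le Ca_j$. If $B$ is a sum of the functions $K_j^s$ over a set of indices with $s_j\le s$, then $\|\nabla B\|\le C$ and $\|\nabla^2B\|\le Cs$.*

*Proof.* At any $u$, at most two values of $m$ contribute for each $j$. Thus $\|\nabla K_j^1\|\le a_j+Ca_j^2/\ell_j\le Ca_j$. Using $a_j\le1$, $a_j/\ell_j\le s_j$ and (3), with sums over the indices in $B$,
$$\|\nabla_yB\|^2\le\sum a_j^2\le1,\qquad|\partial_uB|\le C\sum\frac{a_j^2}{s\ell_j}\le C,$$
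$$\|\partial_u\nabla_yB\|\le C\sum\frac{a_j}{\ell_j}\le Cs,\qquad|\partial_u^2B|\le C\sum\frac{a_j^2}{s\ell_j^2}\le Cs .$$
Finally, $\nabla_y^2B$ is diagonal with entries bounded by $Cs$. ∎

**Lemma A.5.** *For a sufficiently small universal $\kappa$:*

(a) *$H(0)-\inf H\le8M$, $\|\nabla^2H\|\le C$, and $\sup\|\nabla H\|<\infty$.*

(b) *If $t$ is a key or cell coordinate and $|t|>2$, then $t\,\partial_tH\ge0$.*

(c) *If $z_M\le1/2$, then $\|\nabla H\|\ge c_0:=\kappa^2/32$.*

*Proof.* (a) We have $H(0)=0$ and $P,Q\in[0,1]$. Also $Q=1$ for $u\le0$ and $Q=0$ for $u\ge M+1$. So the first integral in $H^\circ$ is at least $-(M+1)$. The second term is nonnegative, $G\le4$, and $|\sum_jK_j^1|\le2$. Hence $H\ge-(M+7)\ge-8M$.

Each of $|\partial_uP|$, $|\partial_u^2P|$, $\|\nabla_yP\|^2$ and $\|\partial_u\nabla_yP\|^2$ is at most $C\sum_ja_j^2=C$. The matrix $\nabla_y^2P$ is diagonal with entries bounded by $C$. Both $Q$ and the last factor of $G$ have at most two contributing summands at any point, so their first two derivatives are bounded by $C$. It follows that $\|\nabla G\|,\|\nabla^2G\|\le C$.

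The first integral has $u$-derivative $1-2Q$, whose gradient is bounded by $C$. The $z$-Hessians of both integral terms are diagonal with entries bounded by $C$. Lemma A.4 with $s=1$ now gives $\|\nabla^2H\|\le C$. Every partial derivative of $H$ is bounded, so $\nabla H$ is bounded.

(b) In this range $\partial_tH=0$, except for a cell with $t<-2$, where $\partial_tH=-1$.

(c) We have $|\partial_uH-(1-2Q)|\le C\kappa\le1/4$. If $Q\notin(1/4,3/4)$, this gives $|\partial_uH|\ge1/4$. So assume $Q\in(1/4,3/4)$. Since $\Gamma(z_M)=0$, this forces $0<u<M$. In particular, $\sum_m\phi_{jm}(u)=1$ for every $j$.

Suppose first that $P<1/2$. The keys with $|y_{jm}|<a_j$ then satisfy $\sum a_j^2\phi_{jm}(u)\ge1/2$. At most two keys per level contribute, so Cauchy–Schwarz gives $\sum a_j^2\phi_{jm}(u)^2\ge1/8$ over the same keys. For these keys, $\partial_{y_{jm}}K_j^1=a_j\phi_{jm}(u)$. Therefore
$$\|\nabla_yH\|\ge\kappa/3-C\kappa^2\ge\kappa/4 .$$

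Suppose instead that $P\ge1/2$, so that $\Gamma(2P)=1$. Since
$$\sum_{i=1}^M\phi(u-i)(1-\Gamma(z_i))=1-Q>1/4,$$
some cell has $\phi(u-i)>1/8$ and $z_i<1$. Every term of $H$ is nonincreasing in $z_i$. If $z_i\le-1$, the second term of $H^\circ$ contributes $-1$ to $\partial_{z_i}H$. Otherwise $\psi'(z_i)=1$, and $\partial_{z_i}H\le-\kappa^2Q\,\phi(u-i)\le-\kappa^2/32$. ∎

**The users' functions.** Only users in $A_j$ will be able to discover keys of level $j$. For $k\in A_j$ let
$$i(k)=\min\{i:k\in A_i\},\qquad p_{kj}=2^{\,j-i(k)+1}a_j^2\sigma_k^{-2}.$$
By Lemma A.1 and $w_{i-1}\le8^{i-j}w_{j-1}$,
$$\sum_{j:\,k\in A_j}\frac{a_j^2}{p_{kj}}\le\sigma_k^2,\qquad\sum_{k\in A_j}p_{kj}\le10a_j^2\sum_{i=1}^j2^{\,j-i+1}w_{i-1}\le27a_j^2w_{j-1}. \tag{5}$$
In each round, user $k$ draws independent variables $\xi_j\sim\mathrm{Poisson}(p_{kj})$. With $d_k=\min\{\delta_k,1\}$, set
$$H_k(\cdot\,;\xi)=H^\circ+\kappa\sum_{j:\,k\in A_j}\frac{\xi_j}{p_{kj}}K_j^1+\kappa\sum_{j:\,k\notin A_j}\big(K_j^1-K_j^{d_k}\big).$$
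By (5) and Lemma A.4, its gradient has variance at most $C\sigma_k^2$. Its mean is $H-\kappa B_k$, where $B_k=\sum_{j:\,k\notin A_j}K_j^{d_k}$.

If $k\notin A_j$, then $\zeta_k>1$ and $s_j\le d_k$. Lemma A.4 therefore gives $\|\nabla B_k\|\le C\min\{1,\zeta_k\}$ and $\|\nabla^2B_k\|\le C\delta_k$. For $k\in S_0$ we have $B_k=0$.

**Hiding the coordinates.** Let $\mathcal I$ index the keys and cells. Give each $\iota\in\mathcal I$ a block $x_\iota\in\mathbb R^{d'}$ and an independent uniformly random unit vector $v_\iota\in\mathbb R^{d'}$. Set
$$\gamma=\frac{c_0}{36\sqrt{|\mathcal I|}},\qquad R=\max\Big\{\frac{1+\sup\|\nabla H\|}{\gamma},\ \frac1{\min_{j\in\mathcal J}s_j}\Big\},\qquad\rho(x)=\frac{x}{\sqrt{1+\|x\|^2/R^2}} .$$
For $x=(u,(x_\iota)_\iota)$, let $\Pi(x)=\big(u,(\langle v_\iota,\rho(x_\iota)\rangle)_\iota\big)$ and
$$f_k(x;\xi)=H_k(\Pi(x);\xi)+\frac\gamma2\sum_\iota\|x_\iota\|^2 .$$
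User $k$ has objective $f_k=\mathbb E_\xi f_k(\cdot\,;\xi)$ and returns $\nabla f_k(x;\xi)$.

The map $\Pi$ is $1$-Lipschitz, and $\langle v_\iota,\rho(\cdot)\rangle$ has Hessian norm at most $C/R$. For any smooth $h$, this gives
$$\|\nabla^2(h\circ\Pi)\|\le\sup\|\nabla^2h\|+C\sup\|\nabla h\|/R .$$
Note that $1/R\le\delta_k$ whenever $B_k\ne0$. Hence, for every choice of the $v_\iota$, A1 and A3–A5 hold up to a universal factor. Dividing all functions and oracles by a universal constant makes the instance admissible and changes the error only by a constant factor. We may therefore work with the undivided instance.

**Lemma A.6.** *If the $z_M$-coordinate of $\Pi(x)$ is at most $1/2$, then $\|\nabla f_0(x)\|\ge c_0/4$.*

*Proof.* If some $\|x_\iota\|>R$, the gradient in that block has norm at least $\gamma R-\sup\|\nabla H\|\ge1$.

Otherwise fix $\iota$, and put $q=\sqrt{1+\|x_\iota\|^2/R^2}\le\sqrt2$ and $t=\langle v_\iota,\rho(x_\iota)\rangle$. Then $t^2\le R^2/2$. The Jacobian of $\rho$ is $(I-\rho\rho^\top/R^2)/q$, so
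$$\langle v_\iota,\nabla_{x_\iota}f_0\rangle=\frac{1-t^2/R^2}{q}\,\partial_\iota H+\gamma qt .$$
The coefficient of $\partial_\iota H$ is at least $1/3$. If $|t|>2$, the two terms cannot have opposite signs, by Lemma A.5(b). If $|t|\le2$, the second term has absolute value at most $3\gamma$. In both cases $\|\nabla_{x_\iota}f_0\|\ge|\partial_\iota H|/3-3\gamma$. Since also $\partial_uf_0=\partial_uH$, Lemma A.5(c) gives
$$\|\nabla f_0(x)\|\ge c_0/3-3\gamma\sqrt{|\mathcal I|}=c_0/4 .\qquad∎$$

**A censored run.** Fix any algorithm. We compare its real run with a censored run that uses the same seed, the same $v_\iota$ and the same Poisson variables.

The censored run keeps a set $\mathcal D\subseteq\mathcal I$ of revealed indices, initially empty. Let $\Pi^{\mathcal D}$ be $\Pi$ with $v_\iota$ replaced by $0$ for $\iota\notin\mathcal D$. In a round that starts with $\mathcal D$, a query $x$ to user $k$ reveals

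- the key $(j,m)$, if $k\in A_j$ and $\xi_j\phi_{jm}(u)>0$;
- the cell $i$, if $\Gamma(2P)\,Q\,\phi(u-i)>0$ at $\Pi^{\mathcal D}(x)$.

Let $\mathcal D'$ be $\mathcal D$ together with everything revealed in the round. The censored replies are computed with $\Pi^{\mathcal D'}$ in place of $\Pi$.

Call a point $x$ *quiet* if $|\langle v_\iota,\rho(x_\iota)\rangle|<a_{\min}/2$ for all $\iota\notin\mathcal D$, where $a_{\min}=\min_ja_j$. At a quiet query, the real and censored replies are equal. To check this, consider each place where a coordinate outside $\mathcal D'$ occurs in $H_k$, under either $\Pi$ or $\Pi^{\mathcal D'}$.

1. Its summands in $P$, in $Q$ and in the two integral terms vanish in a neighborhood of $x$. This holds for every coordinate outside $\mathcal D$, so $P$ and $Q$ take the same values as at $\Pi^{\mathcal D}(x)$.
2. Its summand in $K_j^1-K_j^{d_k}$ vanishes in a neighborhood of $x$, because both parts equal $a_j\phi_{jm}(u)y_{jm}$ there.
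3. Its summand in $\xi_jK_j^1$ has the factor $\xi_j\phi_{jm}(u)$. Its summand in $G$ has the factor $\Gamma(2P)Q\phi(u-i)$. These factors are smooth and nonnegative. They vanish at $x$ because the index was not revealed, so their gradients vanish at $x$ too.

In the censored run, the queries and the decisions to reveal depend only on the seed, the Poisson variables and the vectors already revealed. Conditionally on these, each unrevealed $v_\iota$ is still uniform. Since $\|\rho\|\le R$, Chebyshev's inequality shows that a given query, or the output, fails to be quiet with probability at most
$$4|\mathcal I|R^2/(d'a_{\min}^2).$$
Choose $d'$ so large that all $(N+1)T+1$ of these points are quiet with probability at least $3/4$. On that event the two runs coincide, by induction on the rounds.

**Counting revealed indices.** We show that the censored run reveals cell $M$ with probability at most $1/4$.

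Suppose the revealed cells at the start of a round are $1,\dots,i$, where $i\ge0$. Then $Q>0$ at $\Pi^{\mathcal D}(x)$ forces $u<i+1$. So the only new cell that can be revealed is $i+1$, and this requires a query with $u\in(i,i+1)$ and $P>1/4$. Cells are thus revealed in order, at most one per round. If $T\le10^{-5}F<M$, cell $M$ is never revealed.

It remains to treat $T\le10^{-5}F\Psi$. Let $\mathcal K$ be the final set of revealed keys, and let $Y=\sum_{(j,m)\in\mathcal K}a_j^2\ell_j$. If cell $M$ is revealed, there are points $u_i\in(i,i+1)$, for $0\le i<M$, with
$$\sum_{(j,m)\in\mathcal K}a_j^2\phi_{jm}(u_i)>1/4 .$$
The support of $\phi_{jm}$ contains at most $2\ell_j+2\le4\ell_j$ of these points. Summing over $i$ gives $Y\ge M/16$.

On the other hand, a query to $k\in A_j$ reveals at most two keys of level $j$, and reveals none unless $\xi_j>0$. That event has probability at most $p_{kj}$. By (5) and (4),
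$$\mathbb EY\le2T\sum_ja_j^2\ell_j\sum_{k\in A_j}p_{kj}\le54T\sum_ja_j^4\ell_jw_{j-1}\le\frac{486T}\Psi .$$
Markov's inequality and $M\ge F/2$ give $\Pr(Y\ge M/16)\le15552\,T/(F\Psi)<1/4$.

**Conclusion.** With probability at least $1/2$, the two runs coincide, the output is quiet, and cell $M$ is unrevealed. Lemma A.6 then gives $\|\nabla f_0(\hat x)\|\ge c_0/4$. The error averaged over the $v_\iota$ is thus at least $c_0^2/32$, so some fixed choice of these vectors has at least this error. This proves Proposition A.3 and Theorem 5.1. ∎

### A.4 Proofs of the corollaries

**Proof of Corollary 4.2.** Let $F_i=2^{-i}F$. For each $i\ge0$ with $F_i>\Delta$, run MBC from the previous output with gap parameter $F_i$ and
$$n_i=\Big\lceil C\Big(\frac L\mu+\frac{\Psi_\epsilon}{\mu^2F_i}+\frac1{\mu V_\epsilon F_i}\Big)\Big\rceil .$$
Suppose the expected gap at the start of this run is at most $F_i$. For large $C$, the first three terms in Theorem 4.1 total at most $\mu F_i/2$. Also $27\epsilon^2\le\mu F_i/2$. By A2, the expected gap of the output is at most $F_i/2$. Induction on $i$ and summation of the $2n_i$ prove the claim. ∎

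**Proof of Corollary 5.2.** Put $\delta_{N+1}=L$. Then $W_0(s)=(k+1)/\sigma^2$ on $[\delta_k,\delta_{k+1})$. Integrating and summing by parts,
$$\Big(\frac{\Psi_0}{\sigma^2}\Big)^{2/3}=\sum_{k=0}^N\frac{\delta_{k+1}^{2/3}-\delta_k^{2/3}}{(k+1)^{2/3}}=\Big(\frac L{N+1}\Big)^{2/3}+\sum_{k=1}^N\delta_k^{2/3}\big(k^{-2/3}-(k+1)^{-2/3}\big).$$
The claim follows from $k^{-2/3}-(k+1)^{-2/3}\asymp k^{-5/3}$. ∎

**Proof of Corollary 5.3.** Let $\bar k=\sum_k\pi_kk$, $\bar\delta=L\bar k/N$ and $q=\sum_k\pi_k^2\le1$. The indices $k\le2\bar k$ carry at least half of the weight, so $q\ge1/(8\bar k)$ by Cauchy–Schwarz.

Consider the problem with user $0$ and one collaborator of dissimilarity $\bar\delta$, variance $q\sigma^2$ and unrestricted bias. For every $\epsilon$, its profile satisfies
$$\Psi_\epsilon\ge\max\{\bar\delta\sigma^2,\ Lq\sigma^2/2\}\ge\frac{L\sigma^2}{4\sqrt N},$$
where the last step takes the geometric mean. By Theorem 5.1, it suffices to realize each hard instance $(f_0,\bar f)$ of this problem as the pooled view of an admissible instance with $N$ collaborators.

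Set $f_k=f_0+(\delta_k/\bar\delta)(\bar f-f_0)$. Then A3 holds and $\sum_k\pi_kf_k=\bar f$. In Section A.3, the noise of $\bar f$ is a linear combination of independent centered Poisson or Gaussian variables. Split each of them into independent centered variables of the same type, with variance fractions $\pi_k^2/q$. Give user $k$ its share of the noise divided by $\pi_k$, or no noise if $\pi_k=0$. The users' noises are independent and have variance at most $\sigma^2$. The $\pi$-average of their replies has exactly the law of the oracle for $\bar f$. ∎
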